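# Chaos, Universality, and Undecidability in Dynamic Control Allocation with Position and Rate Limits

Claude

*Autonomous unpublished manuscript*

**Härkegård's dynamic control allocator is a stable linear filter as long as no actuator saturates. We show how far this property can fail under position and rate limits, even when the command is met with zero error. Consider $k\ge2$ virtual controls and $m$ actuators in general position. Fix any tuning with nonsingular position and error weights and a steady-state target linear in the command. Let the actuator ranges be generic and the sampling time sufficiently short. If $m-k\ge2$, some exactly tracked periodic command makes the actuators move chaotically. If $m-k\ge2d+4$, such commands reproduce every continuous self-map of a $d$-dimensional cube, to any accuracy and at a fixed amplitude. If $m-k\ge10$ and the data are rational, asymptotic stability of a periodic response is undecidable for that single allocator. An example with four actuators and a command of period three can be checked by hand.**

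## Introduction

A control allocator with memory is a dynamical system in its own right. When it delivers the requested moments exactly, its internal motion takes place in the null space of the control effectiveness matrix. The outer control loop does not see this motion, but it determines actuator wear and the margin left to the limits.

Härkegård¹ obtained such an allocator by penalizing both actuator positions and actuator rates in a constrained quadratic program. He showed that without saturation it reduces to a filter

$$u(t)=Eu_s(t)+Fu(t-T)+Gv(t)\tag{1}$$

whose poles lie in $[0,1)$ if the position weight is nonsingular. In particular, a periodic command leads to a unique, attracting periodic response. It is natural to hope that this remains true when some actuators saturate, provided that the others make up the difference.

Some adverse effects of rate limits are well known. Durham and Bordignon² observed that rate-limited allocation is path dependent, and Berg et al.³ analyzed how rate-limited daisy chains can destabilize a feedback loop. Stability guarantees under saturation are available for other allocator architectures, such as that of Zaccarian⁴ and its development by Alves Lima and Tarbouriech.⁵ These results do not describe the saturated dynamics of the quadratic program in Ref. 1.

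Complicated behavior has also been established for broad classes of systems. Sontag⁶ constructs systems that settle for all constant inputs but behave arbitrarily for a periodic one. Baes et al.⁷ obtain arbitrary continuous control laws from suitably chosen convex programs. Blondel et al.⁸ prove that global stability is undecidable for saturated linear systems, and Löfberg⁹ has recently transferred this result to linear model predictive control. In these constructions, the system or the optimization problem is built to suit the desired behavior.

Here the allocator is given in advance, and only the command is chosen. We show that every allocator satisfying the assumptions of the next section, if sampled fast enough, can be programmed through its command with zero allocation error. Two redundant actuators suffice for chaos, $2d+4$ for approximating arbitrary $d$-dimensional dynamics, and ten (with rational data) for undecidability of local asymptotic stability. To our knowledge, none of these phenomena has previously been established for exact control allocation.

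Two examples at the end make the results concrete.

## Problem Formulation

Let $u\in\mathbb R^m$ contain the actuator positions, let $v\in\mathbb R^k$ be the virtual control command, and let $B$ be a constant $k\times m$ matrix of rank $k$ with columns $b_i$. Its null space $\mathcal N$ has dimension $n=m-k$. With sampling time $T$, the componentwise constraints are

$$\delta_{\min}\le u(t)\le\delta_{\max},\qquad |u(t)-u(t-T)|\le r,\qquad r=T\delta_{\rm rate}\tag{2}$$

where $\delta_{\min}<0<\delta_{\max}$ and $\delta_{\rm rate}>0$. The allocator of Ref. 1, with steady-state target $u_s=Sv$, is

$$u(t)=\arg\min_{u\in\Omega}\left\{\|W_1[u-Sv(t)]\|^2+\|W_2[u-u(t-T)]\|^2\right\}\tag{3}$$

where $\Omega$ is the set of minimizers of $\|W_v[Bu-v(t)]\|$ subject to Eq. (2). Throughout, $W_1$ and $W_2$ are symmetric, and $W_1$ and $W_v$ are nonsingular. The constant matrix $S$ is arbitrary. The choices $S=0$ and $W_2=0$ are allowed.

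We write $Q=W_1^2$, $R=W_2^2$, $K=Q(I-SB)$, and $\Delta=\delta_{\max}-\delta_{\min}$. The command is *met* at time $t$ if $Bu(t)=v(t)$. By convexity, a feasible successor $u^+$ of $u$ that meets the command is the allocator output if and only if

$$g^T\xi\ge0\ \text{ for all }\xi\in\mathcal N\text{ with }u^++\xi\text{ feasible},\qquad g=Ku^++R(u^+-u)\tag{4}$$

For nonzero $z\in\mathcal N$ we have $z^TKz=z^TQz>0$. Hence $K^T$ is injective on $\mathcal N$.

*Assumption 1:* We have $k\ge2$, and any $k$ columns of $B$ are linearly independent.

Under this assumption, any $n$ entries of a null vector can be prescribed freely and determine the rest. Every set of $k+1$ actuators is the support of a null vector, unique up to scale, which we call a *circuit*. Given a circuit $z$, put $w=K^Tz$. We say that actuator $i$ is *dominant* for $z$ if

$$\Delta_i|w_i|>\sum_{l\ne i}\Delta_l|w_l|\tag{5}$$

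A circuit has at most one dominant actuator.

*Assumption 2:* For no circuit and no actuator are the two sides of Eq. (5) equal.

Because $w\neq0$, this excludes only finitely many hyperplanes of ranges $\Delta$ for a given $B$ and a given tuning.

## Properties Retained Under Saturation

We begin with three elementary facts that delimit the later constructions. They do not require Assumptions 1 and 2.

*Theorem 1:* Consider responses that meet the command at all times, including the initial time.

1) Fix $v(t-T)$ and $v(t)$. On any relatively open set of previous states for which the same constraints are active, the update is affine. Its linear part on $\mathcal N$ has all eigenvalues in $[0,1]$.

2) Suppose that $n=1$, or that $k=1$, $B$ has no zero entry, and $W_1,W_2$ are diagonal. Then the distance between two responses to the same command is nonincreasing in a fixed norm.

3) If the command has period $2T$, then $u(t+2T)-u(t)\to0$.

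*Proof:* 1) The output minimizes the cost with the active constraints imposed as equalities, so it is affine. Let its linear part map $x$ to $y$. Then $y_i=0$ at an active position limit and $y_i=x_i$ at an active rate limit. Moreover, $\xi^T[Qy+R(y-x)]=0$ for every $\xi\in\mathcal N$ that vanishes at the saturated actuators. A complex eigenvector $x$ with eigenvalue $\mu\notin\{0,1\}$ vanishes at all saturated actuators. Taking $\xi=\bar x$ gives $\mu=x^*Rx/x^*(Q+R)x\in[0,1)$.

2) If $n=1$, the new null-space coordinate is the unconstrained optimum clipped to an interval. The optimum and both endpoints are 1-Lipschitz in the previous coordinate.

If $k=1$, rescale the actuators so that $B=(1,\dots,1)$. With $\mu$ the multiplier of the equality constraint, $u_i^+$ is nondecreasing in $\mu$, and nondecreasing and 1-Lipschitz in $u_i$. Label two responses $u,\tilde u$ so that $\tilde\mu\le\mu$. Then
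$$\max(\tilde u_i^+-u_i^+,0)\le\max(\tilde u_i-u_i,0)$$
The differences sum to zero, so their positive parts add up to half the 1-norm. (This is the standard argument of Crandall and Tartar.¹⁰)

3) Let
$$V(t)=\|W_1[u(t)-Sv(t)]\|^2+\|W_1[u(t+T)-Sv(t+T)]\|^2+\|W_2[u(t+T)-u(t)]\|^2$$
The point $u(t)$ is feasible and meets the command at time $t+2T$. Strong convexity gives $V(t)-V(t+T)\ge\|W_1[u(t+2T)-u(t)]\|^2$. Since $V\ge0$, these terms are summable. □

Thus no individual saturation pattern has a pole outside $[0,1]$. The instability constructed next comes entirely from the order in which the patterns occur.

## Programming the Allocator

Assumptions 1 and 2 are in force in this section, and $n\ge2$. A finite command sequence *executes* a map $\Phi$ on a set $X$ if, from every initial state $u\in X$, all its commands are met and the final state is $\Phi(u)$. The same sequence must work for all $u\in X$.

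### Elementary Maneuvers

The first maneuver moves a whole set of states rigidly. Let $e_i$ be the $i$th unit vector.

*Lemma 1:* Let $Bu$ be constant on $X$, and let $X$ and $X+ae_i$ respect the position limits. Suppose that on $X$ every actuator $l\ne i$ is at least $r_l$ away from both of its limits. Then some command sequence executes $u\mapsto u+ae_i$ on $X$.

*Proof:* No two columns of $B$ are parallel. Hence there is a vector $\eta$ with $\eta^Tb_i=0$ and $\eta^Tb_l\ne0$ for all $l\ne i$. Choose a positive integer $q$ with $|a|\le2qr_i$, and put
$$y_i^\pm=a/(2q),\qquad y_l^\pm=\pm r_l\operatorname{sgn}(\eta^Tb_l)\quad(l\ne i)$$
Starting from the common value of $Bu$, increment the command alternately by $By^+$ and $By^-$, $q$ times each. The actuator increments $y^\pm$ are feasible. Any feasible increment $y$ with $By=By^\pm$ satisfies
$$\sum_{l\ne i}(\eta^Tb_l)y_l=\pm\sum_{l\ne i}|\eta^Tb_l|r_l$$
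This forces $y_l=y_l^\pm$ for $l\ne i$, and then $y_i=y_i^\pm$. Thus $\Omega$ is a single point at each step. □

The second maneuver presses one actuator against a position limit while rate limits preserve the information stored in $n-1$ others. For a circuit $z$ with $z_i\neq0$, define a *projection* and a *half projection* of $\mathcal N$ by

$$P(u)=u-\frac{u_i}{z_i}z,\qquad P^+(u)=u-\max\Big(\frac{u_i}{z_i},0\Big)z\tag{6}$$

Let $\mathcal N_\varepsilon=\{u\in\mathcal N:\|u\|\le\varepsilon\}$.

*Lemma 2:* There are $\varepsilon,T_0>0$ such that, for every $T\le T_0$, each of the following maps can be executed on $\mathcal N_\varepsilon$:

1) every translation by a vector in $\mathcal N_{2\varepsilon}$;

2) $P$ and $P^+$, for every circuit $z$ and every nondominant actuator $i$ in its support, with a suitable sign of $z$ that does not depend on $T$.

*Proof:* For small $\varepsilon$ and $T$, part 1 follows by applying Lemma 1 to one actuator at a time. Up to scale there are finitely many pairs $(z,i)$, so for part 2 it suffices to treat one pair for all sufficiently small $\varepsilon$ and $T$.

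Scale $z$ so that $|z_i|=1$. Let $C$ be its support and $H$ the set of the other $n-1$ actuators. For $h\in H$ and $a\in C$, let $z^{ha}$ be the null vector that equals 1 at $h$ and vanishes at $a$ and on the rest of $H$. Then $z^{ha}-z^{hi}$ is a multiple of $z$, and every $\xi\in\mathcal N$ satisfies

$$\xi=\frac{\xi_a}{z_a}z+\sum_{h\in H}\xi_hz^{ha}\tag{7}$$

*Step 1: a working point.* Let $w=K^Tz$. Consider the two open faces of the position box on which actuator $i$ is at a limit. On these faces, $w^Tu$ ranges over two open intervals of length $\sum_{l\ne i}\Delta_l|w_l|$, shifted relative to each other by $\Delta_i|w_i|$. The intervals overlap, by nondominance and Assumption 2. Their union is therefore the range of $w^Tu$ on the open box, which contains zero.

So one of the two open faces meets the hyperplane $w^Tu=0$. The intersection is relatively open in an affine space of dimension $m-2$ that misses the origin, and hence it spans the hyperplane. No functional $(z^{hi})^TKu$ is a multiple of $w^Tu$, because $K^T$ is injective on $\mathcal N$. We can therefore choose a point $p_0$ of the intersection at which all these functionals are nonzero.

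Since $z^TKp_0=0$, the number $(z^{ha})^TKp_0$ does not depend on $a$. Let $\sigma_h$ be the opposite of its sign. Choose the sign of $z$ so that $z_i$ points out of the box through the chosen face. Because $w_l\neq0$ for some $l\ne i$, a small displacement of $p_0$ within the open face gives a point $p$ with

$$z^TKp<0,\qquad \sigma_h(z^{ha})^TKp<0\qquad(h\in H,\ a\in C)\tag{8}$$

*Step 2: one sample near $p$.* Put
$$y=\sum_{h\in H}\sigma_hr_he_h,\qquad \bar\tau=\min_{a\in C}\frac{r_a}{|z_a|}$$
Let $u$ respect the position limits, and apply the command $Bu+By$. We claim that if $u$ lies in a fixed small neighborhood of $p$ and $T$ is small, the output is

$$u^+=u+y+\tau z,\qquad \tau=\min\{\bar\tau,(p_i-u_i)/z_i\}\tag{9}$$

This point is feasible and meets the command. Each $h\in H$ is at its rate limit in direction $\sigma_h$. Some $a\in C$ is at a rate or position limit in direction $z_a$. A feasible variation $\xi\in\mathcal N$ thus has $\sigma_h\xi_h\le0$ and $\xi_a/z_a\le0$.

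The vector $g$ in Eq. (4) is close to $Kp$, so the strict inequalities (8) hold with $g$ in place of $Kp$. Equation (7) now gives $g^T\xi\ge0$, which proves the claim.

*Step 3: the full maneuver.* Let $q=\lceil2\varepsilon/\bar\tau\rceil$ and $c\in\{0,-\varepsilon\}$. The ratio $\|r\|/\bar\tau$ does not depend on $T$, so both $q\bar\tau$ and $q\|y\|$ are $O(\varepsilon+T)$.

Use Lemma 1 to translate each $x\in\mathcal N_\varepsilon$ to $x+p-(c+q\bar\tau)z$, moving actuator $i$ last. Its remaining distance to the limit is $q\bar\tau+c-x_i/z_i\ge0$. All other actuators keep a fixed positive distance from their limits.

Next increment the command by $By$ for $q$ samples. The state stays within $O(\varepsilon+T)$ of $p$, so Eq. (9) applies throughout. The values of $\tau$ add up to $\min(q\bar\tau,\ q\bar\tau+c-x_i/z_i)$, and the state becomes
$$x-\max(x_i/z_i,c)z+p+qy$$
For $c=0$ this is $P^+(x)+p+qy$, and for $c=-\varepsilon$ it is $P(x)+p+qy$. Finally, translate by $-p-qy$, moving actuator $i$ first. □

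From now on, $\varepsilon$ and $T_0$ are the constants of Lemma 2. They depend only on $B$, the tuning, and the actuator limits.

A *program* is a finite composition of translations of $\mathcal N$ and of the maps in part 2. For $T\le T_0$, concatenating the corresponding command sequences executes the program on all initial states for which every stage of the composition stays in $\mathcal N_\varepsilon$.

### Choice of Actuators

Lemma 2 does not apply to dominant actuators, and an uneven tuning can create many of them. We now show that enough projections always remain.

Set aside any $k-2$ *auxiliary* actuators, and let $\mathcal A$ be the set of the other $n+2$. A triple in $\mathcal A$, together with the auxiliary actuators, supports a circuit. Call a member of the triple *usable* in it if that member is not dominant for the circuit.

*Lemma 3:* 1) Every subset of $\mathcal A$ with at least three elements has two members that are usable in every triple of the subset to which they belong.

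2) There are distinct $c,\alpha,\beta\in\mathcal A$ such that $c$ is usable in every triple containing it, and every $i\in\mathcal A\setminus\{c,\alpha,\beta\}$ is usable in both $\{i,c,\alpha\}$ and $\{i,\alpha,\beta\}$.

*Proof:* Suppose that circuits $z^1,\dots,z^q$ have distinct dominant actuators $i_1,\dots,i_q$. The matrix with entries $\Delta_{i_l}(K^Tz^j)_{i_l}$ is strictly diagonally dominant, so these circuits are linearly independent. The circuits of the triples in a subset of size $s$ lie in a space of dimension $s-2$. At most $s-2$ members can therefore fail to be usable, which proves part 1.

For part 2, we first claim the following. Given $j\in\mathcal A$ and a nonempty $\mathcal D\subset\mathcal A\setminus\{j\}$, there is $h\in\mathcal D$ such that every $i\in\mathcal D\setminus\{h\}$ is usable in $\{i,j,h\}$.

Otherwise each $h\in\mathcal D$ has a successor $i\in\mathcal D\setminus\{h\}$ that is dominant in $\{i,j,h\}$. Following successors gives a cycle. In the set formed by this cycle and $j$, every member other than $j$ is unusable in some triple. This contradicts part 1.

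Now choose $c$ by applying part 1 to $\mathcal A$. Obtain $\alpha$ from the claim with $j=c$ and $\mathcal D=\mathcal A\setminus\{c\}$. Obtain $\beta$ from it with $j=\alpha$ and $\mathcal D=\mathcal A\setminus\{c,\alpha\}$. □

We write $[i\,|\,j,l]$ for the projection that sets $u_i$ to zero along the circuit of $\{i,j,l\}$. It leaves the other actuators of $\mathcal A$ unchanged.

### Instruction Set

*Lemma 4:* Let $n\ge4$. There are a number $\lambda\notin\{0,1,-1\}$ and linear coordinates on $\mathcal N$, consisting of three *scratch* coordinates and $n-3$ *registers*, with the following properties. Any one coordinate can be set to zero by a program that preserves the others. On the subspace where the scratch coordinates vanish, programs carry out each of the following instructions for distinct registers $x_i,x_j$:

1) $x_i\leftarrow x_i+\text{constant}$;

2) $(x_i,x_j)\leftarrow(0,\ x_i+x_j)$;

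3) $x_i\leftarrow\max(x_i,0)$ and $x_i\leftarrow\min(x_i,0)$;

4) $x_i\leftarrow\lambda^{\pm1}x_i$;

5) $x_j\leftarrow x_j+\theta x_i$, for any $\theta$ in $\Lambda=(1-\lambda)\,\mathbb Z[\lambda,\lambda^{-1}]$.

Only instruction 1 uses a translation. If $B$ is rational, so is $\lambda$.

*Proof:* Take $c,\alpha,\beta$ from Lemma 3. Modulo the auxiliary columns, the columns indexed by $\mathcal A$ become pairwise independent vectors $\bar b_i$ in a plane. Choose a basis, rational if $B$ is, in which
$$\bar b_\alpha=(0,1),\qquad \bar b_i=\nu_i(1,\rho_i)\quad(i\ne\alpha)$$
The $\nu_i$ are nonzero and the $\rho_i$ are distinct. Use $x_i=\nu_iu_i$, $i\in\mathcal A\setminus\{\alpha,\beta\}$, as coordinates on $\mathcal N$.

The projection $[i\,|\,j,l]$ preserves $u_i\bar b_i+u_j\bar b_j+u_l\bar b_l$. Consequently:

- $[i\,|\,\alpha,\beta]$ clears $x_i$ and changes no other coordinate.
- $[i\,|\,c,\alpha]$ adds $x_i$ to $x_c$ and clears $x_i$.
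- $[c\,|\,j,\alpha]$ adds $x_c$ to $x_j$ and clears $x_c$.

All three are available by Lemma 3. Taking $x_c$ as a scratch coordinate, we obtain instruction 2 between any two other coordinates. Instruction 1 is a translation.

When $x_c=0$, the half projection corresponding to $[i\,|\,c,\alpha]$ places $\max(x_i,0)$ and $\min(x_i,0)$ in coordinates $i$ and $c$, in a fixed order. Clearing the unwanted one and then applying $[c\,|\,i,\alpha]$ gives instruction 3.

Among three distinct nonzero numbers there are two of which neither is twice the other. Since $n\ge4$, we can choose two further scratch coordinates $a,b$ such that $\rho_a-\rho_c$ and $\rho_b-\rho_c$ have this property. Label them so that $a$ is usable in $\{c,a,b\}$. Then
$$\lambda=\frac{\rho_c-\rho_b}{\rho_a-\rho_b}\notin\{0,1,-1\},\qquad (1,\rho_c)=\lambda(1,\rho_a)+(1-\lambda)(1,\rho_b)$$
Hence $[c\,|\,a,b]$ distributes $x_c$ to coordinates $a,b$ with factors $\lambda$ and $1-\lambda$. Likewise, $[a\,|\,c,b]$ distributes $x_a$ to coordinates $c,b$ with factors $\lambda^{-1}$ and $-(1-\lambda)\lambda^{-1}$.

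Moving a register into the scratch coordinates and the two results back out, we obtain
$$(x_i,x_j)\leftarrow(\lambda x_i,\ x_j+(1-\lambda)x_i)$$
$$(x_i,x_j)\leftarrow(\lambda^{-1}x_i,\ x_j-(1-\lambda)\lambda^{-1}x_i)$$
Clearing the second result instead of adding it to $x_j$ gives instruction 4. By applying instruction 4 before and after these two maps, we can add $\pm(1-\lambda)\lambda^qx_i$ to $x_j$, for any integer $q$, and restore $x_i$. Repetition gives instruction 5. □

The set $\Lambda$ is an ideal of $\mathbb Z[\lambda,\lambda^{-1}]$ and contains every $\lambda^q-1$. It is dense in $\mathbb R$, because it is an additive group with arbitrarily small nonzero elements.

Let $\ell$ be an affine function of the registers other than $y$, with slopes in $\Lambda$. Subtracting $\ell$ from $y$, applying instruction 3, and adding $\ell$ back gives

$$y\leftarrow\max(y,\ell)\qquad\text{or}\qquad y\leftarrow\min(y,\ell)\tag{10}$$

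One register thus suffices to accumulate the maximum or minimum of any number of such functions. This device is taken from the work of Hanin and Sellke¹¹ on narrow neural networks.

## Response to Periodic Commands

A $d$-dimensional *frame* consists of linear maps $J:\mathbb R^d\to\mathcal N$ and $\pi:\mathcal N\to\mathbb R^d$, and a bounded set $U$ with nonempty interior in $\mathcal N$, such that
$$\pi J=I,\qquad J[0,1]^d\subset U,\qquad \pi U=[0,1]^d$$
A periodic command with $v(0)=0$ *realizes* a map $f:[0,1]^d\to[0,1]^d$ on this frame if one period executes

$$u\mapsto Jf(\pi u)\tag{11}$$

on $U$. From every $u(0)\in U$, the command is then met forever, and the state after $q\ge1$ periods is $Jf^q[\pi u(0)]$.

The maps (6) are positively homogeneous. Multiplying all translation vectors in a program by $\gamma>0$ therefore rescales its action by $\gamma$. To realize $f$, it suffices to find a program equal to Eq. (11) on some frame, and then to replace $(U,J,\pi)$ by $(\gamma U,\gamma J,\pi/\gamma)$. The required $\gamma$ depends only on $\varepsilon$ and on a bound for the stages of the program on $U$.

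### Chaotic Responses

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $m-k\ge2$. There are a one-dimensional frame and a continuous piecewise affine map $f:[0,1]\to[0,1]$, all of whose slopes have modulus at least 2, such that for every $T\le T_0$ some periodic command realizes $f$ on this frame.

*Proof:* Retain $c,\alpha,\beta$ and one more member of $\mathcal A$, and clear the rest by the maps $[i\,|\,\alpha,\beta]$. This projects $\mathcal N$ onto a plane, on which any two of the four retained positions are coordinates.

By Lemma 3, we can number these four actuators so that 1 and 2 are usable in all their triples among the four. We can also assume that 3 is usable in $\{1,3,4\}$. After rescaling the four positions, the plane is described by
$$u_3=u_1+u_2,\qquad u_4=u_1+\chi u_2,\qquad \chi\notin\{0,1\}$$
Let $L_i$ be the line $u_i=0$, and let $P_{ij}$ be the projection onto $L_i$ that preserves $u_j$. All $P_{1j}$, all $P_{2j}$, and $P_{32}$ are available, each with a half projection.

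Write points as $(u_1,u_2)$, and identify $(0,x)\in L_1$ with $x$. This defines $J$. The initial clearing followed by $P_{13}$ defines $\pi$. Let $U$ be the part of a large ball on which $\pi u\in[0,1]$.

On $L_1$ we have all translations and, as in the classical construction of cross ratios,
$$P_{13}P_{24}:x\mapsto\chi x,\qquad P_{14}P_{23}:x\mapsto x/\chi,\qquad P_{14}P_{32}:x\mapsto(1-1/\chi)x$$
In each row of the following table, two projections send the given point to opposite sides of the origin on the same line.

| Case | Point | First projection | Second projection |
|---|---|---|---|
| $\chi<0$ | $(0,x)$ | $P_{23}$: $(x,0)$ | $P_{24}$: $(\chi x,0)$ |
| $0<\chi<1$ | $(-x,x)$ | $P_{12}$: $(0,x)$ | $P_{14}$: $(0,(1-1/\chi)x)$ |
| $\chi>1$ | $(-x,x)$ | $P_{21}$: $(-x,0)$ | $P_{24}$: $((\chi-1)x,0)$ |

The half version of the first projection, followed by the full second projection, acts as the first for one sign of $x$ and as the second for the other sign. Precompose with $P_{32}$ and postcompose with $P_{13}$ where needed. We obtain a program $\psi:L_1\to L_1$ that is linear on each half-line, with nonzero slopes of opposite signs.

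If $\chi=-1$, then $\psi(x)=\pm|x|$ and multiplication by 2 is available. A translate of $2\psi(x-\tfrac12)$ is the required map.

Otherwise, let $a\le b$ be the moduli of the slopes of $\psi$. Translate an interval so that $\psi$ takes equal values at its endpoints, and apply $\psi$. This multiplies the length by $ab/(a+b)$. After $q$ such folds of $[0,1]$, every slope has modulus at least $a^q$, which is $(1+a/b)^q$ times the length of the image.

Put $\kappa=\max(|\chi|,1/|\chi|)>1$. Multiply by an integer power of $\chi$ to bring the length into $[1/\kappa,1]$, and translate the image into $[0,1]$. All slopes now have modulus at least $(1+a/b)^q/\kappa$, which exceeds 2 for large $q$. □

Every periodic orbit of $f$ is repelling, and $f^q$ has at least $2^q$ intervals of monotonicity. The topological entropy of a continuous piecewise monotone interval map equals the exponential growth rate of this number,¹² so it is at least $\log2$ per command period. By Theorem 1, the condition $m-k\ge2$ cannot be weakened.

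### Arbitrary Dynamics

With more redundancy, the map $f$ can be prescribed.

*Theorem 3:* Let Assumptions 1 and 2 hold, let $d\ge1$, and let $m-k\ge2d+4$. There is one $d$-dimensional frame with the following property. For every $T\le T_0$, every continuous $f:[0,1]^d\to[0,1]^d$, and every $\eta>0$, some periodic command realizes on this frame a continuous map $\tilde f$ with
$$\max_x\|\tilde f(x)-f(x)\|_\infty\le\eta$$

*Proof:* Lemma 4 provides at least $2d+1$ registers. Use inputs $x=(x_1,\dots,x_d)$, outputs $o_1,\dots,o_d$, and an accumulator $y$. Let $\pi$ read the inputs, and let $J$ set them with all other coordinates zero. Let $U$ be the set where the inputs lie in $[0,1]$ and the other coordinates in $[-1,1]$. The program begins by clearing all coordinates except the inputs.

Choose $h\in(0,1]$ such that $\|f(x)-f(x')\|_\infty\le\eta$ whenever $\|x-x'\|_\infty\le2h$. Choose a finite grid in the cube that comes within $h$ of every point in the same norm. Let $\omega$ be the one of $\lambda^2,\lambda^{-2}$ that is less than 1.

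For a grid point $p$, use Eq. (10) to compute
$$y=\max\{0,\ |1-\lambda|(2h-\|x-p\|_\infty)\}$$
Then repeat $y\leftarrow\min(y/\omega,1)$ sufficiently many times. The resulting value $y_p(x)$ lies in $[0,1]$. It equals 1 when $\|x-p\|_\infty\le h$ and 0 when $\|x-p\|_\infty\ge2h$.

To compute output $i$, visit the grid points in nondecreasing order of $f_i(p)$, and at each perform
$$o_i\leftarrow\min\{o_i+y_p(x),\ f_i(p)\}$$
Because of the ordering, $o_i$ never decreases. It becomes $f_i(p)$ when $y_p(x)=1$, and it is unchanged when $y_p(x)=0$. Its final value is therefore at least $f_i(p)$ for some $p$ within $h$ of $x$. It is at most $f_i(p')$, where $p'$ is the last grid point with $y_{p'}(x)>0$. Hence $o_i\in[0,1]$ and $|o_i-f_i(x)|\le\eta$. When all outputs are ready, clear the inputs and move the outputs into them.

Between instructions, all registers are bounded by a constant depending only on $\lambda$. Instruction 5 is used only with $\theta=\pm(1-\lambda)$. Apart from bounded translations, the instructions thus come from a fixed finite list of programs. All stages are consequently bounded independently of $f$ and $\eta$, and one scale factor $\gamma$ works for all of them. □

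Two consequences are worth noting:

1) The amplitude of the motion does not shrink as the sampling becomes faster, the accuracy higher, or $f$ more complicated.

2) A frame has dimension at most $m-k$, so the required redundancy is optimal up to a factor of two and an additive constant.

### Stability Verification

Since stability can fail, one might settle for a test that decides it for each given command. We call a response *asymptotically stable* if it is Lyapunov stable and locally attracting with respect to initial states satisfying $Bu(0)=v(0)$.

*Theorem 4:* Fix an allocator with rational matrices and limits that satisfies Assumptions 1 and 2 and has $m-k\ge10$. Fix a rational $T\le T_0$. No algorithm can decide, from a rational periodic command with $v(0)=0$, whether the response from $u(0)=0$ is asymptotically stable. This remains true if it is known that the response is periodic and Lyapunov stable, and that the command is met forever from all nearby initial states in $\mathcal N$.

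We use Hooper's theorem¹³: it is undecidable whether a given Turing machine has an *immortal configuration*, that is, a state and an arbitrary infinite tape from which it never halts. The use of this theorem for stability questions follows Blondel et al.,⁸ and the encoding of tapes by affine maps follows Moore.¹⁴ Our task is to fit the simulation into the instruction set of a given allocator.

*Proof:* Take a machine with at least one transition, and let $\Gamma$ be the set of pairs (state, tape symbol). Represent a configuration by two infinite words over $\Gamma$. The first is the tape to the left of the head, read outward. The second is the tape from the head to the right. The machine state is stored in the first letter of the second word, and all other state components are ignored.

A step of the machine then applies one of finitely many rules $(A_j,B_j)\to(A_j',B_j')$, which replace prefixes of the two words. The left-hand sides are distinct, with $A_j$ of length one and $B_j$ of length two. The machine halts when no rule applies.

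*Step 1: planar encoding.* Choose a small even power $\omega\in(0,1)$ of $\lambda$ and, by density, numbers $c_\gamma\in\Lambda$ such that the maps
$$\phi_\gamma(x)=c_\gamma+\omega x,\qquad\gamma\in\Gamma$$
send $[0,1]$ onto disjoint subintervals of $[0,1]$. For a finite word $A$, let $\phi_A$ be the corresponding composition, with the first letter outermost. The *code* of $x\in[0,1]$ is the longest word, finite or infinite, all of whose finite prefixes $A$ satisfy $x\in\phi_A[0,1]$. Every infinite word is a code, and the code of $\phi_A(x)$ is $A$ followed by the code of $x$.

The rectangles $Z_j=\phi_{A_j}[0,1]\times\phi_{B_j}[0,1]$ are disjoint. On $Z_j$, define a map into $[0,1]^2$ by
$$M(x,y)=\big(\phi_{A_j'}\phi_{A_j}^{-1}(x),\ \phi_{B_j'}\phi_{B_j}^{-1}(y)\big)$$
It applies rule $j$ to the codes. An immortal configuration thus gives an orbit of $M$ that stays in the rectangles forever. Conversely, given such an orbit, extend its initial codes arbitrarily to infinite words. The same rules then apply forever, so the machine has an immortal configuration.

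*Step 2: a homogeneous program.* The slopes of $M$ are powers of $\omega$, and its constant terms lie in $\Lambda$. Since $\omega^q-1\in\Lambda$, there are linear functions $\ell_j,\ell_j'$ of $(x,y,s)$, with coefficients in $\Lambda$, such that
$$sM(x/s,y/s)=(x+\ell_j,\ y+\ell_j')\qquad\text{for }s>0,\ (x,y)\in sZ_j$$
Write $Z_j=[a_j,a_j']\times[h_j,h_j']$, and for a positive $L\in\Lambda$ put
$$D_j=L\max\{0,\ a_js-x,\ x-a_j's,\ h_js-y,\ y-h_j's\}$$
The endpoints lie in $\mathbb Z[\lambda,\lambda^{-1}]$, so $D_j$ is a maximum of linear functions with coefficients in $\Lambda$. For $s>0$, it equals $L$ times the maximum-norm distance from $(x,y)$ to $sZ_j$. Define

$$\Psi(x,y,s)=\Big(x+\min_j(\ell_j+D_j),\ \ y+\min_j(\ell_j'+D_j),\ \ s-\min_jD_j\Big)\tag{12}$$

The rectangles are a positive distance apart. For large $L$, all three minima are therefore attained at index $j$ whenever $s>0$ and $(x,y)\in sZ_j$.

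Choose $\kappa\in\Lambda$ with $\kappa\ge1$. Let $f$ be $\Psi$ followed by $s\leftarrow\max(s,0)$ and then by clipping $x$ and $y$ to $[0,\kappa s]$. The map $f$ is Lipschitz and positively homogeneous, and it takes values in the cone $0\le x,y\le\kappa s$.

To see that $f$ is a program, use the identity
$$\min_jC_j=\sum_jC_j-\max_j\sum_{l\ne j}C_l$$
It expresses each increment in Eq. (12) as a maximum plus a minimum of linear functions with coefficients in $\Lambda$. By Eq. (10), the three increments can be computed in three output registers with one accumulator, and then added to $x,y,s$. The final clipping is again Eq. (10). This takes seven registers, which Lemma 4 provides, and no translations.

Precede this program by clearing all coordinates other than $x,y,s$. The result is $u\mapsto Jf(\pi u)$ on all of $\mathcal N$, where $\pi$ reads these three registers and $J$ sets them.

*Step 3: stability.* On the cone, $f$ does not increase $s$, so the origin is a Lyapunov stable fixed point. A positive value of $s$ is preserved exactly when $(x/s,y/s)$ lies in a rectangle, and this pair is then updated by $M$.

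If the machine has an immortal configuration, there are orbits with constant, arbitrarily small $s>0$. The origin is then not attracting. Conversely, suppose that some orbit does not converge to zero. Then $s$ decreases to a limit $s_*>0$. By continuity, any limit point of this bounded orbit has $s=s_*$ along its own entire orbit. By Step 1, the machine has an immortal configuration. Thus the origin is asymptotically stable for $f$ if and only if the machine has no immortal configuration.

Repeat the command sequence of the program periodically. For small $u(0)\in\mathcal N$, all stages remain in $\mathcal N_\varepsilon$, so the command is met forever. The response from zero is periodic. Within a period, the state is a Lipschitz function of the state at its beginning, by Lemma 1 and Eq. (9). This response therefore has the same stability properties as the origin has for $f$.

Finally, with rational data, $z$, $p$, and $\varepsilon$ in Lemma 2 can be chosen rational, because the inequalities (8) are strict. The command is then a concatenation of blocks from a fixed finite list of rational sequences. Their order is computable from the machine, since $\lambda$ is rational. A stability test would contradict Hooper's theorem. □

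## Examples

### Chaos from a Command of Period Three

The general constructions use long commands, parts of which lie on the boundary of the attainable set. Neither feature is needed for chaos. Let

$$B=\begin{pmatrix}1&2&-1&0\\1&-1&0&-1\end{pmatrix},\qquad W_1=W_2=I,\qquad S=0\tag{13}$$

with $|u_i|\le30$ and $r_i=5$ for all actuators. The poles of the filter (1) are $0,0,\tfrac12,\tfrac12$.

For $x\in[-1,1]$, put $x_+=\max(x,0)$, $x_-=\min(x,0)$, and $y=x_--2x_+$. We claim that the allocator responds as follows.

| $t$ | $v$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
|---|---|---|---|---|---|
| $0$ | $(97,-10)$ | $25$ | $25+x$ | $-22+2x$ | $10-x$ |
| $T$ | $(113,-14)$ | $26+2x_+$ | $30+x_-$ | $-27+2x$ | $10-y$ |
| $2T$ | $(113,-4)$ | $30$ | $29+y$ | $-25+2y$ | $5-y$ |
| $3T$ | $(97,-10)$ | $25$ | $26+y$ | $-20+2y$ | $9-y$ |

Substitution shows that every row meets the command and respects the limits. For optimality, note that null vectors satisfy $\xi_3=\xi_1+2\xi_2$ and $\xi_4=\xi_1-\xi_2$. With $g=2u^+-u$, $a=g_1+g_2+3g_3$, and $c=g_1+g_3+g_4$, this gives

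$$g^T\xi=(a-3c)\xi_2+c\xi_3=a\xi_1+(c-a)\xi_4=\tfrac12(3c-a)\xi_1+\tfrac12(a-c)\xi_3\tag{14}$$

The three steps have the following data.

| $t$ | Active limits imply | $a$ | $c$ |
|---|---|---|---|
| $T$ | $\xi_2\le0,\ \xi_3\ge0$ | $-34+7x+2x_+$ | $5+x+10x_+$ |
| $2T$ | $\xi_1\le0,\ \xi_4\ge0$ | $-7+7x_--36x_+$ | $11+x_--10x_+$ |
| $3T$ | $\xi_1\ge0,\ \xi_3\le0$ | $-2+7y$ | $18+y$ |

In each row $a<0<c$. The three expressions in Eq. (14) therefore verify Eq. (4) for the three steps, respectively. At every step two actuators with independent columns are unsaturated, so the command lies in the interior of the attainable set.

The state at $3T$ has the same form as the initial state, with $x$ replaced by

$$f(x)=1+\min(x,-2x)\tag{15}$$

This map sends $[-1,0]$ onto $[0,1]$ and $[0,1]$ onto $[-1,1]$. Every slope of $f^2$ has modulus at least 2. The numbers of monotonicity intervals of its iterates follow the Fibonacci recursion, so its entropy is $\log[(1+\sqrt5)/2]$. The response with $x=\tfrac13$ has the period of the command, but a small deviation in $x$ doubles in size every three samples.

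By Theorem 1, no such example exists with a shorter command period, with only one redundant actuator, or with one virtual control and diagonal weights.

### Identical Thrusters

Suppose that $B$ satisfies Assumption 1 and has columns of unit length. Let the actuators have equal ranges, let $W_1=I$, and let $S$ be zero or the pseudoinverse of $B$. The rate weight $W_2$ is arbitrary. Then $K^Tz=z$ for every circuit, and
$$|z_i|=\Big\|\sum_{l\ne i}z_lb_l\Big\|<\sum_{l\ne i}|z_l|$$
Thus Assumption 2 holds.

In particular, consider identical reversible thrusters that produce a planar force along distinct axes, sampled sufficiently fast. Four thrusters admit chaos, eight approximate every continuous interval map, and twelve (with rational data) have an undecidable stability problem.

Both design examples in Ref. 1 have $m-k=1$. For constant $B$ and exact tracking, Theorem 1 excludes this chaotic behavior in them.

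## Conclusions

Under exact tracking, the poles of the dynamic control allocator remain in $[0,1]$ for every saturation pattern, but this does not make the saturated allocator stable. Under Assumptions 1 and 2 and with fast enough sampling, periodic commands produce chaos when $m-k\ge2$ and approximate arbitrary $d$-dimensional dynamics when $m-k\ge2d+4$. For rational data and $m-k\ge10$, no algorithmic stability test can be both necessary and sufficient, even for one fixed allocator.

These are worst-case results for prescribed commands, and they do not say how often such commands arise in flight. The bound $T_0$ depends on the tuning, so the results also leave open what can be achieved by tuning at a fixed sampling time. We do not know whether the thresholds $2d+4$ and 10 can be lowered.
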